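\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Powers of the gamma-gamma distribution]{Ageing properties of the powers of the gamma-gamma distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ have the gamma-gamma distribution with shape parameters $a\le b$. Baricz, Prabhu, Sahoo and Singh proved that $X$ is new worse than used (NWU) exactly when $a\le1$, that its survival function is then hyperbolically completely monotone (HCM), and that $X$ is never new better than used (NBU). We study the same questions for all powers $X^p$ and all $a,b$. The criterion ``$X^p$ is NWU if and only if $p\ge\max\{a,1/2\}$'' holds precisely outside the region $a<1$, $b>2a$, $a+b>3/2$. The criterion ``$X^p$ is NBU if and only if $0<p\le\min\{a,1/2\}$'' holds precisely outside the region $b<2a$, $a+b<3/2$. Inside these regions we bound the critical exponents and show that some powers are NWU, respectively NBU, without having a monotone hazard rate. The key fact is that the elasticity of the hazard rate of $X$ turns at most once. We also prove that the smallest $p>0$ for which $X^p$ has an HCM survival function equals $\max\{a,1/2\}$ if and only if $a\ge1$ or $b\le\max\{2a,1\}$, and that it is less than $1$ whenever $a<1$. Finally, $X^p$ has an HCM density if and only if $|p|\ge\max\{1/2,\min\{b-a,1\}\}$.
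\end{abstract}

\maketitle

\section{\bf Introduction and Motivation}

Let $0<a\le b$, and let $\gamma_a$ and $\gamma_b$ be independent standard gamma variables with shapes $a$ and $b$. Their product $X=\gamma_a\gamma_b$ has the gamma-gamma distribution, or $K$-distribution, with density
\[
f(x)=\frac{2}{\Gamma(a)\Gamma(b)}x^{\frac{a+b}{2}-1}K_{b-a}\left(2\sqrt{x}\right),\qquad x>0,
\]
where $K_\nu$ is the modified Bessel function of the second kind. We omit the usual scale parameter, since none of the properties below depends on it. We write $S$ for the survival function of $X$, $h=f/S$ for its hazard rate and $H=-\log S$ for its cumulative hazard. Powers of $X$ occur naturally: in the sea echo model of Jakeman and Pusey \cite{JP76}, $X$ is an intensity and $X^{1/2}$ is the amplitude.

\begin{definition}
A positive random variable $Y$ with survival function $S_Y$ is NWU if $S_Y(x+y)\ge S_Y(x)S_Y(y)$ for all $x,y>0$, and NBU if the opposite inequality holds for all $x,y>0$. It is DFR if its hazard rate is nonincreasing, and IFR if its hazard rate is nondecreasing.
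\end{definition}

Baricz, Ponnusamy and Vuorinen \cite{BPV11} asked whether $X$ is NBU. This was settled by Baricz, Prabhu, Sahoo and Singh \cite[Section 3]{BPSS26}: $X$ is never NBU, and it is NWU if and only if $a\le1$. For $a\le1$ they also proved that $S$ is hyperbolically completely monotone (HCM), so that $h$ is a Stieltjes function \cite[Theorem 5]{BPSS26}.

Their ageing classification is the case $p=q=1$ of the problem of deciding when
\begin{equation}\label{two}
S\left((x^q+y^q)^{1/q}\right)\le S(x)S(y)\le S\left((x^p+y^p)^{1/p}\right)\qquad\text{for all }x,y>0.
\end{equation}
Here $p,q>0$. The left inequality says that $X^q$ is NBU, and it becomes stronger as $q$ increases. The right one says that $X^p$ is NWU, and it becomes stronger as $p$ decreases. The behaviour of $S$ at $0$ and $\infty$ forces $q\le m$ and $p\ge M$, where
\[
m=\min\{a,\tfrac12\},\qquad M=\max\{a,\tfrac12\}.
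\]
We determine exactly when these necessary conditions are sufficient. Within the parameter set $0<a\le b$, let
\[
E_+=\left\{a<1,\ b>2a,\ a+b>\tfrac32\right\},\qquad
E_-=\left\{b<2a,\ a+b<\tfrac32\right\}.
\]
Theorem \ref{ageing} shows that the best $p$ in \eqref{two} is $M$ if and only if $(a,b)\notin E_+$, and that the best $q$ is $m$ if and only if $(a,b)\notin E_-$. For example, when $a>1$, where \cite{BPSS26} shows that neither inequality holds with exponent $1$, the best exponents are $q=1/2$ and $p=a$. In $E_+$ the critical DFR exponent, and in $E_-$ the critical IFR exponent, is the value of $1+xh'(x)/h(x)$ at its unique critical point. For the corresponding NWU and NBU exponents we obtain strict two-sided bounds, but no closed form.

Theorem \ref{survival} strengthens the HCM theorem of \cite{BPSS26} in the same way. It describes exactly the parameters for which $X^M$ has an HCM survival function. It also shows that the exponent $1$ of \cite[Theorem 5]{BPSS26} can be lowered for every $a<1$. On the way we find all powers of $X$ that have an HCM density (Theorem \ref{density}).

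Several ingredients and special cases are known. The passage from the logarithmic derivative of a density to its hazard rate is Glaser's method \cite{Gl80}. Jones and Noufaily \cite{JN15} study the hazard shapes of a family of powers through the hazard rate of the logarithm, as we do. When one shape parameter is $1/2$, the density of $X^{1/2}$ is of the form $y^\mu K_\mu(2y)$, whose log-convexity and log-concavity were classified by Yu \cite{Yu17}; see also Gaunt and Ouimet \cite{GO26}. To our knowledge, the case $p=1/2$ of Theorem \ref{density} is due to Bosch \cite{Bos15}. The sufficiency of $|p|\ge1$ in that theorem, and the passage from a decreasing HCM density to its tail, belong to Bondesson's theory \cite[Chapters 5 and 6]{Bo92}. We treat the tail directly, because Theorem \ref{survival} includes powers whose density is not HCM.

Section 2 fixes the notation and collects auxiliary facts. Section 3 contains the shape theorem for the hazard rate and the ageing classification. Section 4 deals with hyperbolic complete monotonicity and with products of more than two gamma variables. Section 5 is a short summary.

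\section{\bf Preliminary Results}

We begin with some standard facts on ageing.

\begin{lemma}\label{basic}
Let $Y$ have a positive density on $(0,\infty)$ and cumulative hazard $H_Y$.
\begin{enumerate}
\item[\bf a.] If $H_Y(y)/y$ is nonincreasing, in particular if $Y$ is DFR, then $Y$ is NWU. If $H_Y(y)/y$ is nondecreasing, in particular if $Y$ is IFR, then $Y$ is NBU.
\item[\bf b.] If $Y$ is NWU, then $\E[Y^{-1}]=\infty$. If $Y$ is NBU, then all its positive moments are finite.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{basic}]
NWU means that $H_Y$ is subadditive and NBU that it is superadditive, which gives {\bf a}. Subadditivity implies $H_Y(1/n)\ge H_Y(1)/n$, so $\sum_n{\rm P}(Y^{-1}\ge n)=\infty$. Superadditivity implies $S_Y(n)\le S_Y(1)^n$.
\end{proof}

A positive function $\varphi$ on $(0,\infty)$ is HCM if, for each $y>0$, the product $\varphi(yv)\varphi(y/v)$ is completely monotone as a function of $v+1/v$. A generalized gamma convolution (GGC) is a weak limit of finite sums of independent gamma variables. We use the following published results.

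\begin{lemma}\label{known}
The following statements hold.
\begin{enumerate}
\item[\bf a.] A positive smooth function $\varphi$ on $(0,\infty)$ is HCM if and only if $P(y)=-y\varphi'(y)/\varphi(y)$ extends analytically to $\mathbb{C}\setminus(-\infty,0]$ with $\im P\ge0$ in the upper half-plane. In that case $P$ is concave on $(0,\infty)$.
\item[\bf b.] A function $\varphi$ with $\varphi(0^+)=1$ is HCM if and only if it is the Laplace transform of a GGC.
\item[\bf c.] A product of independent GGC variables is a GGC, and every negative power of a gamma variable is a GGC.
\end{enumerate}
\end{lemma}

Part {\bf a} is the canonical representation of HCM functions \cite[Theorem 5.3.1]{Bo92}. After logarithmic differentiation, that representation becomes the Nevanlinna formula
\[
P(y)=c_0+c_1y+\int_{[0,\infty)}\left(\frac1{1+s}-\frac1{y+s}\right)\mu({\rm d}s),\qquad c_0\in\R,\quad c_1\ge0,\quad \mu\ge0,
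\]
in which every term is concave. Part {\bf b} is \cite[Theorem 6.1.1]{Bo92}. The two assertions of {\bf c} are proved in \cite{Bo15} and \cite{BS15}, respectively. By {\bf b} and \cite[Chapters 7 and 8]{SSV12}, a survival function is HCM exactly when its hazard rate is a Stieltjes function, or equivalently when its Mills ratio is a complete Bernstein function. Since completely monotone functions are log-convex, we have
\begin{equation}\label{chain}
S_Y\text{ is HCM}\ \Longrightarrow\ S_Y\text{ is completely monotone}\ \Longrightarrow\ Y\text{ is DFR}\ \Longrightarrow\ Y\text{ is NWU}.
\end{equation}

We now pass to the logarithmic scale. Throughout the paper,
\[
\nu=b-a,\qquad \kappa=\min\{\nu,1\},\qquad c=\frac1{\Gamma(a)\Gamma(b)},\qquad d=\frac{a+b}2-\frac14 .
\]
The density and the survival function of $\log X$ are
\[
g(t)=2c\,e^{(a+b)t/2}K_\nu\left(2e^{t/2}\right),\qquad G(t)=S(e^t).
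\]
Both extend to entire functions of $\zeta=t+\ii\theta$, with $G'=-g$. Bessel's equation becomes
\begin{equation}\label{ode}
g''-(a+b)g'+abg=e^{\zeta}g.
\end{equation}
Put
\[
\psi=-\frac{g'}g,\qquad u=\frac gG,\qquad w=\frac{u'}u=u-\psi .
\]
For $x=e^t$ we have $u(t)=xh(x)$ and $w(t)=1+xh'(x)/h(x)$. For $p>0$, let $h_p$ and $H_p$ be the hazard rate and the cumulative hazard of $X^p$. Then
\begin{equation}\label{hp}
h_p(e^{pt})=\frac1p\,e^{-pt}u(t),\qquad \frac{{\rm d}}{{\rm d}t}\log h_p(e^{pt})=w(t)-p .
\end{equation}

The next lemma describes these functions at both ends of a horizontal strip.

\begin{lemma}\label{asym}
The following relations hold uniformly for $|\theta|\le2\pi$. The expansions of $k$ and $\psi$ may be differentiated any number of times.
\begin{enumerate}
\item[\bf a.] As $t\to-\infty$, we have $G(\zeta)\to1$, $\psi(\zeta)\to-a$, $w(\zeta)\to a$, and $g(\zeta)=c\,e^{a\zeta}k(\zeta)$ with
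\[
k(\zeta)=\begin{cases}
-\zeta+2\Gamma'(1)+O(|t|e^t),&\nu=0,\\
\Gamma(\nu)+\Gamma(-\nu)e^{\nu\zeta}+O(e^t),&0<\nu<1,\\
1+\zeta e^\zeta+O(e^t),&\nu=1,\\
\Gamma(\nu)-\Gamma(\nu-1)e^\zeta+o(e^t),&\nu>1.
\end{cases}
\]
\item[\bf b.] As $t\to+\infty$, we have $\psi(\zeta)=e^{\zeta/2}-d+O(e^{-t/2})$, $u(\zeta)\sim e^{\zeta/2}$ and $w(\zeta)\to1/2$.
\end{enumerate}
Moreover, $g$ and $G$ have no zeros in this strip when $|t|$ is large.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{asym}]
We work in the wider strip $|\theta|\le5\pi/2$, so that Cauchy's estimates justify differentiation. The formula for $k$ comes from the series of $K_\nu$ at the origin \cite[10.25.2, 10.27.4, 10.31.1]{NIST10}. It gives $g\to0$, $G\to1$ and $\psi+a=-k'/k\to0$, which proves {\bf a}.

Let $z=2e^{\zeta/2}$, so that $|\arg z|\le5\pi/4$. In this sector $K_\nu(z)=\sqrt{\pi/(2z)}\,e^{-z}(1+O(1/z))$ by \cite[10.40.2]{NIST10}. This gives the expansion of $\psi$. For a constant $C>0$,
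\[
g(\zeta)=\frac C2\,z^{a+b}K_\nu(z),\qquad G(\zeta)=C\int_z^\infty s^{a+b-1}K_\nu(s)\dd s .
\]
By symmetry assume $\arg z\ge0$, and integrate along $s=z+re^{3\pi\ii/8}$, $r\ge0$. On this ray $|s|\ge|z|\sin(\pi/8)$, and $\arg s$ stays between $\arg z$ and $3\pi/8$. The integrand divided by its value at $s=z$ is therefore $O\left((1+r)^{a+b}e^{-r\cos(3\pi/8)}\right)$, and it tends to $\exp(-re^{3\pi\ii/8})$ as $|z|\to\infty$. By dominated convergence $G\sim Cz^{a+b-1}K_\nu(z)$, that is, $u\sim e^{\zeta/2}$. Logarithmic differentiation gives $w\to1/2$.
\end{proof}

We shall also need the representation \cite[Section 7.3]{Wa44}
\begin{equation}\label{watson}
K_\nu(z)=\sqrt{\frac{\pi}{2z}}\frac{e^{-z}}{\Gamma(\nu+\frac12)}\int_0^\infty e^{-s}s^{\nu-\frac12}\left(1+\frac s{2z}\right)^{\nu-\frac12}\dd s,\qquad|\arg z|<\pi .
\end{equation}

\section{\bf NBU and NWU properties of the powers of the $K$-distribution}

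In this section all arguments are real. We first show that $\psi'$, regarded as a function of $\psi$, has no inflection point. The sign of the function $\sigma-1/2$ in the proof corresponds to the known convexity or concavity of $zK_{\nu+1}(z)/K_\nu(z)$, see \cite{YZ17}. What we need is the monotonicity of $\sigma$.

\begin{lemma}\label{phase}
We have $\psi'>0$, so that $V(\psi(t))=\psi'(t)$ defines a function $V$ on $(-a,\infty)$. If $\nu>1/2$, then $V$ is strictly concave and
\begin{equation}\label{lines}
V(v)<\kappa(v+a),\qquad V(v)<\tfrac12(v+d)\qquad\text{for all }v>-a.
\end{equation}
If $\nu<1/2$, then $V$ is strictly convex and both inequalities are reversed. If $\nu=1/2$, then $V(v)=(v+a)/2$. In all cases $V(v)-(v+d)/2\to0$ as $v\to\infty$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{phase}]
By \eqref{ode},
\[
\psi'=(\psi+a)(\psi+b)-e^t,\qquad \psi''=(2\psi+a+b)\psi'-e^t .
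\]
The function $g$ is the convolution of the log-concave densities of $\log\gamma_a$ and $\log\gamma_b$, so $\psi'\ge0$. At a zero of $\psi'$ we would have $\psi''=-e^t<0$, which is impossible. Hence $\psi'>0$, and by Lemma \ref{asym} the range of $\psi$ is $(-a,\infty)$.

Let $\sigma=\psi''/\psi'=V'(\psi)$. Lemma \ref{asym} and the identity $\psi+a=-k'/k$ give
\[
\psi'(-\infty)=0,\qquad\sigma(-\infty)=\kappa,\qquad\sigma(+\infty)=\tfrac12,\qquad \lim_{t\to+\infty}\left(\psi'-\tfrac12(\psi+d)\right)=0 .
\]
Put $r=e^t/\psi'=2\psi+a+b-\sigma$. The two expressions for $r$ give $r'=r(1-\sigma)$ and $r'=2\psi'-\sigma'$. Thus $\sigma'=2\psi'-r(1-\sigma)$, and
\[
\sigma''=2\psi'\sigma-(2\psi'-\sigma')(1-\sigma)+r\sigma'=(1-\sigma+r)\sigma'+4\psi'\left(\sigma-\tfrac12\right).
\]
With $y=\sigma-1/2$ and $\omega(t)=\exp\left(-\int_0^t(1-\sigma+r)\right)$, this yields
\[
(\omega yy')'=\omega\left(y'^2+4\psi'y^2\right).
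\]
Suppose that $y\not\equiv0$. Since $y$ is analytic, $\omega yy'$ is strictly increasing. If it were nonnegative at some point, then $y^2$ would be strictly increasing beyond that point, contrary to $y(+\infty)=0$. Hence $yy'<0$ on $\R$. So $y$ has constant sign and $|y|$ decreases strictly from $|\kappa-1/2|$ to $0$.

It follows that $\sigma$ is strictly decreasing for $\nu>1/2$, strictly increasing for $\nu<1/2$, and identically $1/2$ for $\nu=1/2$. The two lines in \eqref{lines} are the tangent to $V$ at $-a$ and its asymptote at infinity, so the inequalities follow.
\end{proof}

We can now describe the shape of $w$ for all parameter values. Let
\[
\rho=\frac{4a-1+\sqrt{(4a-1)^2+16(b-a)}}8
\]
be the larger zero of $R(p)=4p^2+(1-4a)p-\nu$. It equals $a$ on the line $b=2a$ and $1/2$ on the line $a+b=3/2$.

\begin{theorem}\label{shape}
The function $w$ is positive on $\R$, with $w(-\infty)=a$ and $w(+\infty)=1/2$.
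\begin{enumerate}
\item[\bf a.] If $(a,b)\in E_+$, then $w$ has exactly one critical point. It is a maximum, and $M<\max w<\min\{1,\rho\}$.
\item[\bf b.] If $(a,b)\in E_-$, then $w$ has exactly one critical point. It is a minimum, and $\rho<\min w<m$.
\item[\bf c.] In all other cases $w$ is strictly monotone, except that $w\equiv1/2$ for $(a,b)=(1/2,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{shape}]
The limits are given by Lemma \ref{asym}. For $p\ge0$ put $\Lambda_p(v)=V(v)-pv-p^2$. Since $G(w-p)=g-(\psi+p)G$, differentiation gives
\begin{equation}\label{glaser0}
\left(e^{-pt}G(w-p)\right)'=-e^{-pt}G\,\Lambda_p(\psi).
\end{equation}
The expression in parentheses tends to $0$ at $+\infty$, so
\begin{equation}\label{glaser}
e^{-pt}G(t)\left(w(t)-p\right)=\int_t^\infty e^{-p\tau}G(\tau)\Lambda_p(\psi(\tau))\dd\tau .
\end{equation}
Taking $p=0$ shows that $w>0$.

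Suppose that $w'(t_0)=0$, and put $p=w(t_0)$ and $v_0=\psi(t_0)$. From \eqref{glaser0} and its derivative,
\[
\Lambda_p(v_0)=0,\qquad w''(t_0)=-\Lambda_p'(v_0)\psi'(t_0).
\]
The integral in \eqref{glaser} vanishes at $t_0$, so $\Lambda_p$ has another zero to the right of $v_0$. If $\nu>1/2$, strict concavity forces $\Lambda_p'(v_0)>0$. Then every critical point of $w$ is a strict local maximum, and so there is at most one. If $\nu<1/2$, the same argument gives at most one critical point, which is a minimum. If $\nu=1/2$, the affine function $\Lambda_p$ must vanish identically, which means $p=a=1/2$. In that case $w\equiv1/2$ by \eqref{glaser}.

Since $3\nu=2(b-2a)+(a+b)$, we have $\nu>1/2$ on $E_+$ and $\nu<1/2$ on $E_-$. The case $\nu=1/2$ is therefore settled. It remains to decide when a critical point exists for $\nu\ne1/2$. We use the identities
\begin{equation}\label{ends}
\Lambda_a(v)=V(v)-a(v+a),\qquad \Lambda_{1/2}(v)=V(v)-\tfrac12(v+d)+\tfrac14\left(a+b-\tfrac32\right).
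\end{equation}

Let $\nu>1/2$. At a critical point, $w$ would exceed both of its limits. If $(a,b)\notin E_+$, then $a\ge\kappa$ or $a+b\le3/2$. By \eqref{lines} and \eqref{ends}, either $\Lambda_a<0$ or $\Lambda_{1/2}<0$ everywhere. By \eqref{glaser}, either $w<a$ or $w<1/2$ everywhere, and there is no critical point. If $(a,b)\in E_+$, then $a<\kappa$. As $t\to-\infty$ we have $u\sim c\,\Gamma(\nu)e^{at}$ and $\psi+a=O(|t|e^{\kappa t})$, so $w-a=u-(\psi+a)>0$ near $-\infty$. Also $\Lambda_{1/2}$ has a positive limit at infinity, so $w>1/2$ near $+\infty$. Thus $w$ is not monotone, and $\max w>M$.

Let $\nu<1/2$, so that $\kappa=\nu$. If $(a,b)\notin E_-$, then $a\le\kappa$ or $a+b\ge3/2$. The reversed inequalities \eqref{lines} give $w>a$ or $w>1/2$ everywhere, which excludes a minimum. If $(a,b)\in E_-$, then $a>\nu$. Near $-\infty$ we have $u=O(|t|e^{at})$, while $\psi+a$ is at least a positive multiple of $e^{\nu t}/|t|$. Hence $w<a$ near $-\infty$. Since $\Lambda_{1/2}$ has a negative limit, $w<1/2$ near $+\infty$. Thus $w$ is not monotone, and $\min w<m$.

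Finally we prove the remaining bounds. The three lines $\nu(v+a)$, $(v+d)/2$ and $\rho v+\rho^2$ all pass through the point $(1/4-a,\nu/4)$. Moreover,
\[
R(\tfrac12)=\tfrac32-a-b,\qquad R(\nu)=4\nu(b-2a).
\]
Hence $1/2<\rho<\nu$ on $E_+$ and $\nu\le\rho<1/2$ on $E_-$. In both cases the third line is a convex combination of the first two. By Lemma \ref{phase}, $\Lambda_\rho<0$ on $E_+$ (recall that $\kappa\le\nu$) and $\Lambda_\rho>0$ on $E_-$. On $E_+$ we also have $V(v)<v+a<v+1$, that is, $\Lambda_1<0$. The bounds now follow from \eqref{glaser}.
\end{proof}

The following theorem is our main result on ageing.

\begin{theorem}\label{ageing}
Let $0<a\le b$. For $p<0$, the variable $X^p$ is neither NBU nor NWU. For $p>0$, it is DFR if and only if $p\ge p_{\rm DFR}:=\sup w$, and IFR if and only if $p\le p_{\rm IFR}:=\inf w$. There are also positive numbers $p_{\rm NWU}$ and $p_{\rm NBU}$ such that, for $p>0$, the variable $X^p$ is NWU if and only if $p\ge p_{\rm NWU}$, and NBU if and only if $p\le p_{\rm NBU}$. These exponents satisfy the following relations.
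\begin{enumerate}
\item[\bf a.] If $(a,b)\notin E_+$, then $p_{\rm NWU}=p_{\rm DFR}=\max\{a,1/2\}$.
\item[\bf b.] If $(a,b)\in E_+$, then $\max\{a,1/2\}<p_{\rm NWU}<p_{\rm DFR}<\min\{1,\rho\}$.
\item[\bf c.] If $(a,b)\notin E_-$, then $p_{\rm NBU}=p_{\rm IFR}=\min\{a,1/2\}$.
\item[\bf d.] If $(a,b)\in E_-$, then $\rho<p_{\rm IFR}<p_{\rm NBU}<\min\{a,1/2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{ageing}]
The moment $\E[X^s]$ is finite exactly for $s>-a$, so Lemma \ref{basic}{\bf b} settles the case $p<0$. The DFR and IFR criteria follow from \eqref{hp}. By Theorem \ref{shape}, $0<\inf w\le\sup w<\infty$. Hence some positive power of $X$ is NWU and some positive power is NBU.

We have $H(e^t)=\int_{-\infty}^tu$ and $u(t+s)/u(t)=\exp\int_t^{t+s}w$. By l'Hospital's rule,
\[
\lim_{x\to0}\frac{H(2^{1/p}x)}{H(x)}=2^{a/p},\qquad \lim_{x\to\infty}\frac{H(2^{1/p}x)}{H(x)}=2^{1/(2p)} .
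\]
Taking $x=y$ in \eqref{two}, we see that $X^p$ can be NWU only if $p\ge M$, and NBU only if $p\le m$. Since $(x^p+y^p)^{1/p}$ is continuous and decreasing in $p$, the NWU exponents form an interval $[p_{\rm NWU},\infty)$ and the NBU exponents form an interval $(0,p_{\rm NBU}]$. So far,
\[
\inf w\le p_{\rm NBU}\le m\le M\le p_{\rm NWU}\le\sup w .
\]

{\bf a. \& c.} By Theorem \ref{shape}, $\sup w=M$ outside $E_+$ and $\inf w=m$ outside $E_-$.

{\bf b. \& d.} We first test the exponents $a$ and $1/2$. On $E_+$ we have $w>a$ near $-\infty$, so $h_a$ is strictly increasing near $0$. Hence $H_a(2y)>2H_a(y)$ for small $y$, and $X^a$ is not NWU. On $E_-$ the inequalities are reversed, and $X^a$ is not NBU. Next, $u=\psi+w=e^{t/2}-d+1/2+o(1)$ as $t\to+\infty$. By \eqref{hp}, as $y\to\infty$,
\[
h_{1/2}(y)=2-\frac{a+b-\frac32+o(1)}y,\qquad
H_{1/2}(2y)-2H_{1/2}(y)=\left(a+b-\tfrac32+o(1)\right)\log y .
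\]
Thus $X^{1/2}$ is not NWU on $E_+$ and not NBU on $E_-$. We conclude that $p_{\rm NWU}>M$ on $E_+$ and $p_{\rm NBU}<m$ on $E_-$.

Now consider
\[
L(t)=\frac{{\rm d}}{{\rm d}t}\log H(e^t)=\frac{\int_{-\infty}^tw(\tau)u(\tau)\dd\tau}{\int_{-\infty}^tu(\tau)\dd\tau}.
\]
If $p\ge\sup L$, then $H_p(y)/y$ is nonincreasing, and if $0<p\le\inf L$, then it is nondecreasing. By Lemma \ref{basic}{\bf a}, $p_{\rm NWU}\le\sup L$ and $p_{\rm NBU}\ge\inf L$. The function $L$ is continuous and has the same limits at $\pm\infty$ as $w$. On $E_+$ these limits, and every value of the weighted average $L$, are strictly less than $\max w$. Hence $\sup L<\max w$. In the same way $\inf L>\min w$ on $E_-$. The outer bounds involving $\rho$ are those of Theorem \ref{shape}.
\end{proof}

For $p=1$, Theorem \ref{ageing} gives back the classification of \cite{BPSS26}: we always have $p_{\rm NBU}\le1/2$, and $p_{\rm NWU}\le1$ exactly when $a\le1$. For the amplitude the answer involves both shape parameters, and the NBU property asked about in \cite{BPV11} does occur.

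\begin{corollary}\label{amplitude}
The variable $X^{1/2}$ is NWU, or equivalently DFR, if and only if $a\le1/2$ and $a+b\le3/2$. It is NBU, or equivalently IFR, if and only if $a\ge1/2$ and $a+b\ge3/2$.
\end{corollary}

\begin{proof}[\bf Proof of Corollary \ref{amplitude}]
For $a\le1/2$, membership in $E_+$ reduces to $a+b>3/2$. For $a\ge1/2$, membership in $E_-$ reduces to $a+b<3/2$. Now apply Theorem \ref{ageing}.
\end{proof}

\begin{remark}
By \eqref{hp}, Theorem \ref{shape} gives the shape of $h_p$ for every $p>0$. For $m<p<M$ it turns exactly once, at a maximum if $a>1/2$ and at a minimum if $a<1/2$. On $E_+$, for $M<p<p_{\rm DFR}$, it decreases, increases and decreases again. On $E_-$, for $p_{\rm IFR}<p<m$, it increases, decreases and increases again. It never turns more than twice.
\end{remark}

\section{\bf Infinite divisibility properties of the powers}

For an entire function $\Phi$ that is positive on $\R$, the HCM property can be read from the growth of $|\Phi|$ along vertical lines.

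\begin{lemma}\label{strip}
Let $\Phi$ be entire and positive on $\R$, and let $p>0$. Then $y\mapsto\Phi(p^{-1}\log y)$ is HCM if and only if
\begin{equation}\label{growth}
\frac12\frac{\partial}{\partial\theta}|\Phi(t+\ii\theta)|^2=-\im\left(\Phi'\overline{\Phi}\right)(t+\ii\theta)\ge0\qquad\text{for all }t\in\R,\quad 0<\theta<\frac\pi p .
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{strip}]
If \eqref{growth} holds, then $|\Phi(t+\ii\theta)|\ge\Phi(t)>0$ for $|\theta|<\pi/p$. Hence $-\Phi'/\Phi$ is analytic in this strip, with nonnegative imaginary part in its upper half, and Lemma \ref{known}{\bf a} applies. Conversely, the extension given by Lemma \ref{known}{\bf a} agrees with the meromorphic function $-p^{-1}(\Phi'/\Phi)(p^{-1}\log y)$, which gives \eqref{growth}.
\end{proof}

We apply this lemma to $\Phi=g$ and $\Phi=G$, and write
\[
J=-\im\left(g'\overline g\right),\qquad N=\im\left(g\overline G\right).
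\]
We start with the density, for which the critical exponent is explicit for all parameters.

\begin{theorem}\label{density}
Let $p\ne0$. The density of $X^p$ is HCM if and only if $|p|\ge\max\{1/2,\min\{b-a,1\}\}$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{density}]
The density of $X^p$ is $g(p^{-1}\log y)/(|p|y)$. The HCM property is unaffected by power factors and by the substitution $y\mapsto1/y$. So we may assume $p>0$ and consider $g(p^{-1}\log y)$.

If this function is HCM, then $\psi(p^{-1}\log y)$ is concave by Lemma \ref{known}{\bf a}. This means $\psi''/\psi'\le p$. The limits of $\psi''/\psi'$ at $\mp\infty$ are $\kappa$ and $1/2$, so $p\ge\max\{\kappa,1/2\}$.

For the converse we prove a slightly stronger statement, which will be used again:
\begin{equation}\label{Jpos}
J(t+\ii\theta)>0\ \text{ for all }t\in\R\text{ and }\
\begin{cases}0<\theta<2\pi,&\text{if }\nu\le1/2,\\ 0<\theta\le\pi/\kappa,&\text{if }\nu>1/2.\end{cases}
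\end{equation}
Fix $\theta$ and put $j(t)=e^{-(a+b)t}J(t+\ii\theta)$. By \eqref{ode},
\[
j'(t)=-\sin\theta\;e^{(1-a-b)t}\,|g(t+\ii\theta)|^2 .
\]
For $0<\theta<\pi$, the function $j$ is strictly decreasing. It tends to $0$ at $+\infty$, because $g$ and $g'$ contain the factor $\exp(-2e^{\zeta/2})$. Hence $j>0$.

For $\pi\le\theta<2\pi$, the function $j$ is nondecreasing, and it is strictly increasing if $\theta>\pi$. If $\nu<1$, then Lemma \ref{asym}{\bf a} and $J=-c^2e^{2at}\im(k'\overline k)$ give
\[
j(-\infty)=c^2\pi\,\frac{\sin\nu\theta}{\sin\nu\pi},
\]
which is read as $c^2\theta$ when $\nu=0$. This proves \eqref{Jpos} for $\nu<1$.

For $\nu\ge1$ only the line $\theta=\pi$ remains. On this line we have just found that $j(t)/c^2=\pi$ when $\nu<1$. For fixed $t$, the quantity $j(t)/c^2$ depends on the parameters only through $\nu$, and it is real analytic in $\nu$. So it equals $\pi$ for every $\nu$. Now \eqref{Jpos} and Lemma \ref{strip} finish the proof.
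\end{proof}

We turn to the survival function. The next theorem is the main result of this section.

\begin{theorem}\label{survival}
For every $0<a\le b$ there is a number $p_{\rm HCM}$ such that, for $p>0$, the survival function of $X^p$ is HCM if and only if $p\ge p_{\rm HCM}$.
\begin{enumerate}
\item[\bf a.] If $a\ge1$ or $b\le\max\{2a,1\}$, then $p_{\rm HCM}=\max\{a,1/2\}$.
\item[\bf b.] If $a<1$ and $b>\max\{2a,1\}$, then $\max\{a,1/2\}<p_{\rm HCM}<\min\{b-a,1\}$.
\item[\bf c.] If $(a,b)\notin E_+$, then the survival function of $X^p$ is completely monotone if and only if $p\ge\max\{a,1/2\}$.
\end{enumerate}
In particular, $p_{\rm HCM}<1$ whenever $a<1$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{survival}]
The survival function of $X^p$ is $G(p^{-1}\log y)$. By Lemma \ref{strip}, it is HCM if and only if $N\ge0$ for $0<\theta<\pi/p$. By \eqref{chain} this requires $p\ge p_{\rm DFR}\ge M$. Therefore the admissible $p$ form a closed half-line as soon as there is one. Let
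\[
\theta_*=\inf\{\theta>0:\ N(t+\ii\theta)\le0\text{ for some }t\in\R\}.
\]
We claim that
\begin{equation}\label{claim}
\text{if }\theta_*<\pi/M,\text{ then }\theta_*>0\text{ and }J\text{ has a zero on the line }\im\zeta=\theta_* .
\end{equation}
Choose $\theta_1$ with $\theta_*<\theta_1<\pi/M\le2\pi$. On a vertical segment from $t$ to $t+\ii\theta$ that contains no zero of $g$ or $G$, we have
\begin{equation}\label{argu}
N=|G|^2\im u,\qquad \arg u(t+\ii\theta)=\int_0^\theta\re w(t+\ii\tau)\dd\tau .
\end{equation}
By Lemma \ref{asym}, there is a $T$ such that $0<\re w<\pi/\theta_1$ for $|t|\ge T$ and $0\le\theta\le\theta_1$. Thus $N>0$ for $|t|\ge T$ and $0<\theta\le\theta_1$. Since $w>0$ on $\R$, \eqref{argu} also gives $N>0$ for $|t|\le T$ and all sufficiently small $\theta>0$. By compactness, $\theta_*>0$ and $N(\zeta_0)=0$ at some point $\zeta_0=t_0+\ii\theta_*$.

We have $N\ge0$ on and below the line $\im\zeta=\theta_*$, down to the real axis. Hence $|G(\zeta_0)|\ge G(t_0)>0$, and $\partial N/\partial t=\im(g'\overline G)$ vanishes at $\zeta_0$. So $g(\zeta_0)$ and $g'(\zeta_0)$ are both real multiples of $G(\zeta_0)$, which gives $J(\zeta_0)=0$. This proves \eqref{claim}.

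Combining \eqref{claim} with \eqref{Jpos}, we obtain $\theta_*\ge\pi/M$ if $\kappa\le M$, and $\theta_*>\pi/\kappa$ if $\kappa>M$. Therefore $p_{\rm HCM}$ exists, and
\begin{equation}\label{upper}
p_{\rm HCM}=M\quad\text{if }\kappa\le M,\qquad\qquad p_{\rm HCM}<\kappa\quad\text{if }\kappa>M .
\end{equation}

For the remaining cases we compute $N$ on the line $\theta=2\pi$. Let $I_\nu$ be the modified Bessel function of the first kind, and put
\[
q(t)=2\pi c\,e^{(a+b)t/2}I_\nu\left(2e^{t/2}\right)>0,\qquad Q(t)=\int_{-\infty}^tq(\tau)\dd\tau,\qquad\lambda=-\ii e^{\ii\pi\nu}.
\]
The continuation formula $K_\nu(ze^{\ii\pi})=e^{-\ii\pi\nu}K_\nu(z)-\ii\pi I_\nu(z)$, see \cite[10.34.2]{NIST10}, gives the first identity below. The second follows by integration, since $G(t+2\pi\ii)\to1$ as $t\to-\infty$:
\begin{align*}
e^{-2\pi\ii a}g(t+2\pi\ii)&=g(t)+\lambda q(t),\\
e^{-2\pi\ii a}G(t+2\pi\ii)&=e^{-2\pi\ii a}-1+G(t)-\lambda Q(t).
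\end{align*}
Using $\im\lambda=-\cos\pi\nu$ and $\lambda(e^{2\pi\ii a}-1)=2e^{\ii\pi b}\sin\pi a$, we arrive at
\begin{equation}\label{top}
N(t+2\pi\ii)=\sin(2\pi a)\,g(t)+2\sin(\pi a)\sin(\pi b)\,q(t)-\cos(\pi\nu)\left(g(t)Q(t)+q(t)G(t)\right).
\end{equation}

{\bf a.} By \eqref{upper} we may assume $\kappa>M$. Then $a<1$, $b>2a$ and $\nu>1/2$, so the hypothesis forces $b\le1$, $a<1/2$ and $1/2<\nu<1$. All three terms in \eqref{top} are nonnegative and the last is positive. Thus $N>0$ on the line $\theta=2\pi$, and in particular $g\ne0$ there. The integrand in \eqref{watson} has positive real part, so $g\ne0$ for $|\theta|<2\pi$ as well. Consequently
\[
\im\frac1u=-\frac N{|g|^2}
\]
is harmonic on the closed strip $0\le\theta\le2\pi$. It is zero on the lower edge and negative on the upper edge. As $t\to+\infty$ it tends to $0$ uniformly, by Lemma \ref{asym}{\bf b}. For all sufficiently negative $t$ it is nonpositive by \eqref{argu}, because $w\to a<1/2$. The maximum principle on long rectangles shows that $N\ge0$ in the whole strip. Hence $p_{\rm HCM}=1/2=M$.

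{\bf b.} Here $\nu>\max\{a,1-a\}$ and $a<1$, so $\kappa>M$, and the upper bound is \eqref{upper}. If $a+b>3/2$, then $(a,b)\in E_+$, and $p_{\rm HCM}\ge p_{\rm DFR}>M$ by Theorem \ref{ageing}. If $a+b\le3/2$, then $a<1/2$ and $1<b<3/2$. The series of $I_\nu$ shows that $e^{-bt}q(t)$ is increasing, so $Q\le q/b$ and $q(+\infty)=\infty$. Since $g$ and $G$ tend to $0$, \eqref{top} gives
\[
\lim_{t\to+\infty}\frac{N(t+2\pi\ii)}{q(t)}=2\sin(\pi a)\sin(\pi b)<0 .
\]
By continuity $N$ is negative somewhere in $0<\theta<2\pi$. Hence $p_{\rm HCM}>1/2=M$.

{\bf c.} Necessity follows from \eqref{chain} and Theorem \ref{ageing}. For sufficiency, part {\bf a} leaves only the case $b>1$, $a+b\le3/2$, where $M=1/2$ and $\nu>1/2$. By \eqref{watson}, the density of $X^{1/2}$ is a positive mixture of the functions
\[
y\mapsto y^{a+b-\frac32}\,e^{-2y}\left(1+\frac s{4y}\right)^{\nu-\frac12},\qquad s>0.
\]
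Each factor is completely monotone. For the last one this holds because minus its logarithmic derivative, $(\nu-\frac12)\left(1/y-1/(y+s/4)\right)$, is completely monotone. So the density of $X^{1/2}$, and with it the survival function, is completely monotone. For $p\ge1/2$, the survival function of $X^p$ is obtained by composition with the Bernstein function $y^{1/(2p)}$. This preserves complete monotonicity \cite[Chapter 3]{SSV12}.
\end{proof}

\begin{remark}
The amplitude $X^{1/2}$ has a Stieltjes hazard rate if and only if $a\le1/2$ and $b\le1$. Its density is HCM only when $b-a\le1/2$, so the tail can be HCM although the density is not. In the triangle $b>1$, $a+b\le3/2$, the amplitude is a mixture of exponential distributions, but its hazard rate is not a Stieltjes function.
\end{remark}

When the smallest shape is at least $1/2$, the criterion extends to any number of factors, and only the two smallest shapes matter.

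\begin{corollary}\label{many}
Let $Y=\gamma_{a_1}\cdots\gamma_{a_n}$ be a product of independent gamma variables, where $n\ge2$ and $1/2\le a_1\le\dots\le a_n$. Let $p>0$.
\begin{enumerate}
\item[\bf a.] If $a_1\ge1$ or $a_2\le2a_1$, then the following are equivalent: $Y^p$ is NWU; the survival function of $Y^p$ is HCM; $p\ge a_1$.
\item[\bf b.] If $a_1<1$ and $a_2>2a_1$, then $Y^{a_1}$ is not NWU.
\end{enumerate}
\end{corollary}

\begin{proof}[\bf Proof of Corollary \ref{many}]
{\bf a.} If $Y^p$ is NWU, then $\E[Y^{-p}]=\infty$ by Lemma \ref{basic}{\bf b}, so $p\ge a_1$. Let $p\ge a_1$. By Theorem \ref{survival}{\bf a} and Lemma \ref{known}{\bf b}, the survival function of $(\gamma_{a_1}\gamma_{a_2})^p$ is $\E[e^{-yZ}]$ for a GGC variable $Z$, which we take independent of the other factors. Conditioning gives
\[
{\rm P}(Y^p>y)=\E\left[\exp\left(-yZ\gamma_{a_3}^{-p}\cdots\gamma_{a_n}^{-p}\right)\right].
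\]
This function is HCM by parts {\bf b} and {\bf c} of Lemma \ref{known}. The remaining implication is \eqref{chain}.

{\bf b.} For small $\varepsilon>0$, the only singularity of $\E[Y^{-s}]=\prod_i\Gamma(a_i-s)/\Gamma(a_i)$, continued to $0<\re s\le2a_1+\varepsilon$, is a simple pole at $a_1$. This function decays exponentially along vertical lines. Shifting the contour in the Mellin inversion formula gives ${\rm P}(Y^{a_1}\le y)=Cy+o(y^2)$ as $y\to0$, with $C>0$. Therefore
\[
{\rm P}(Y^{a_1}>2y)-{\rm P}(Y^{a_1}>y)^2=-C^2y^2+o(y^2),
\]
which is negative for small $y$.
\end{proof}

\section{\bf Summary}

The elasticity of the gamma-gamma hazard rate turns at most once, and it does so exactly in the regions $E_+$ and $E_-$. This determines all IFR and DFR powers of the distribution. It also shows exactly when the best exponents in \eqref{two} are $\min\{a,1/2\}$ and $\max\{a,1/2\}$. We have further found all powers with an HCM density, and all parameters for which the critical exponent for an HCM survival function is $\max\{a,1/2\}$. The ageing classification and the HCM theorem of \cite{BPSS26} are the case $p=1$. Three exponents are only bounded here: $p_{\rm NWU}$ on $E_+$, $p_{\rm NBU}$ on $E_-$, and $p_{\rm HCM}$ for $a<1$, $b>\max\{2a,1\}$. Their exact values remain open.

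\end{document}
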